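\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\wt}{\widetilde}

\title{Graph Scattering Stability by Induction at the Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koke and Kutyniok proved that generalized graph scattering transforms are stable under
perturbations that change the vertex set. This work gives a simpler proof of their theorem,
covering all of its variants with the same or smaller constants. The two transforms are compared
at two independent inputs, and the resulting stronger inequality passes from the subtrees of the
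network to its root in three lines. Filters are compared by means of one algebraic identity and a
Taylor series. Sums over paths, separate estimates of hidden errors and operator-valued contour
integrals are avoided. Stability under perturbations of signals and of graph shift operators is
obtained in the same way.
\end{abstract}

\section{Introduction}\label{intro}

Scattering networks are trees of fixed filters and non-linearities which emit a feature at every
node. They were introduced for Euclidean wavelets in \cite{Mallat}, extended to general frames in
\cite{WB}, and carried over to graphs and measure spaces in
\cite{ZL,Gama1,Gama2,Perlmutter,Chew}. Koke and Kutyniok \cite{KK} admit general functional
calculus filters, which may vary from layer to layer. Their main stability theorem
\cite[Theorem 4.5, and in full generality Theorem G.1]{KK} compares two such networks on graphs
with different vertex sets: if the resolvents of the graph shift operators are close, so are the
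features.

The proof in \cite{KK} has two stages. Single filters are compared by a contour integral of
resolvents, with the help of a lemma from \cite{Post} that moves the resolvent parameter onto the
contour. Errors are then summed over paths, separately for outputs and for hidden signals. For
small frame bound $B$ these sums telescope. For larger $B$ a second recursion for the hidden
errors is solved and substituted into the first, and the computation is adjusted for each of three
variants of the theorem.

Shorter arguments are known for related statements. One may bound the error in each layer and add
the squares, as in \cite{Gama1,Gama2}; the companion paper \cite{Koke} proves such a bound across
vertex sets for networks with output in the last layer only. One may also add up the errors that
the individual layers introduce, as in \cite{Mallat} and recently \cite{GT}. Neither method yields
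the constants of \cite{KK}. For instance, at $B=1/2$ and with the error of one filter bank
normalized to one, the squared constants they produce tend, as the depth grows, to
$\sum_{n\ge1}n^22^{1-n}=12$ and $(\sum_{n\ge0}2^{-n/2})^2>11$. The theorem asserts the bound $4$.

All of these arguments keep track of whole layers of hidden signals. Here we use instead that
deleting the root of a scattering network leaves a family of shorter scattering networks. This
permits a direct induction, provided the two transforms are allowed to receive unrelated inputs.
Section \ref{gsp} fixes notation, and Section \ref{ggst} states the induction. Section \ref{stab}
states the stability guarantees, numbered as in \cite{KK}. The whole proof of the main result,
Theorem \ref{main}, is contained in Appendices \ref{pfroot}--\ref{pfmain}. No result of the works
cited above is used in it.

\section{Graph Signal Processing}\label{gsp}

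We recall the setting of \cite{KK}.

\paragraph{Node-Signals:} A finite vertex set $G$ with positive weights $\mu_i$ determines the
Hilbert space $\ell^2(G)$ of functions $f:G\to\C$, with $\|f\|^2=\sum_i|f_i|^2\mu_i$. The squared
norm of a tuple of signals is the sum of the squared norms of its entries. Operator and Frobenius
norms are written $\|\cdot\|_{op}$ and $\|\cdot\|_F$.

\paragraph{Functional Calculus Filters:} Let $\Delta$ be a normal operator on $\ell^2(G)$, with
orthonormal eigenbasis $\phi_i$ and eigenvalues $\lambda_i$. For a function $g$, the filter
$g(\Delta)$ is the linear map sending $\phi_i$ to $g(\lambda_i)\phi_i$.

\paragraph{Generalized Frames:} A family $\{\chi\}\cup\{g_\gamma\}_{\gamma\in\Gamma}$ has
\textbf{upper frame bound} $B>0$ if $|\chi|^2+\sum_\gamma|g_\gamma|^2\le B$ on the spectrum of
every operator to which it is applied. Its \textbf{analysis operator}
$\A x:=\big(\chi(\Delta)x,(g_\gamma(\Delta)x)_{\gamma\in\Gamma}\big)$ then satisfies
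\begin{equation}\label{bessel}
\|\A x\|^2=\sum_i\Big(|\chi(\lambda_i)|^2+\sum_\gamma|g_\gamma(\lambda_i)|^2\Big)
|\langle\phi_i,x\rangle|^2\le B\|x\|^2 .
\end{equation}
Lower frame bounds will play no role.

\section{The Generalized Graph Scattering Transform}\label{ggst}

\paragraph{Layers:} Layer $n$ consists of a connecting operator
$P_n:\ell^2(G_{n-1})\to\ell^2(G_n)$, a pointwise non-linearity $\rho_n:\C\to\C$, a normal operator
$\Delta_n$ on $\ell^2(G_n)$, and a family $\{\chi_n\}\cup\{g_\gamma\}_{\gamma\in\Gamma_n}$ with
upper frame bound $B_n$ and analysis operator $\A_n$. The maps $P_n$ and $\rho_n$ need not be
linear. They send $0$ to $0$ and have Lipschitz constants $R_n^+$ and $L_n^+$. The layer acts by
\[
T_nf:=\A_n\,\rho_n(P_nf)=:\big(V_nf,\ (U_n[\gamma]f)_{\gamma\in\Gamma_n}\big).
\]
The entry $V_nf$ is emitted, and each $U_n[\gamma]f$ is passed to the next layer. The functions
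$\rho_n,\chi_n,g_\gamma$ form the \textbf{module sequence}, and the pairs $(P_n,\Delta_n)$ form
the \textbf{operator sequence}.

\paragraph{Recursive Structure:} The scattering transform $\Phi_N(f)$ of $f\in\ell^2(G_0)$ is the
tuple of all emitted signals $V_nU_{n-1}[\gamma_{n-1}]\cdots U_1[\gamma_1]f$ with $1\le n\le N$.
Grouping them by $\gamma_1$ gives
\begin{equation}\label{rec}
\Phi_N(f)=\Big(V_1f,\ \big(\Phi'(U_1[\gamma]f)\big)_{\gamma\in\Gamma_1}\Big),
\end{equation}
where $\Phi'$ is the transform of depth $N-1$ built from layers $2,\dots,N$. A transform of depth
zero returns the empty tuple, which has norm zero.

\paragraph{Identification Operators:} The objects belonging to a second transform with the same
module sequence carry a tilde. The two transforms are compared through linear maps
$J_n:\ell^2(G_n)\to\ell^2(\wt G_n)$, $0\le n\le N$. We write $J$ for each of these and let $J$ act
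entrywise on tuples.

\medskip
Stability means that $\wt\Phi_N(Jf)$ is close to $J\Phi_N(f)$. This statement cannot be fed back
into (\ref{rec}), because the subtrees receive the inputs $\wt U_1[\gamma]Jf$ and $U_1[\gamma]f$,
which are no longer matched by $J$. We therefore replace $Jf$ by an arbitrary signal $u$. The
following lemma, proved in Appendix \ref{pfroot}, is the result.

\begin{Lem}\label{root}
Let $M\ge1$, $B>0$ and $c\ge0$. Suppose that every layer satisfies, for all inputs $f$ and $u$,
\begin{equation}\label{hyp}
\|T_nf\|^2\le B\|f\|^2,\qquad
\|\wt T_nu-JT_nf\|^2\le M\|u-Jf\|^2+c\|f\|^2 .
\end{equation}
Then, with $S_N:=\sum_{j=0}^{N-1}M^{N-1-j}B^j$, all $f\in\ell^2(G_0)$ and $u\in\ell^2(\wt G_0)$
satisfy
\[
\|\wt\Phi_N(u)-J\Phi_N(f)\|^2\le M^N\|u-Jf\|^2+c\,S_N\|f\|^2 .
\]
\end{Lem}

We shall take $M=\max\{1,tB\}$ with a parameter $t>1$. The geometric sum $S_N$ then equals
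\begin{equation}\label{SN}
S_N(t):=\begin{cases}
(1-B^N)/(1-B)&\text{if }B\le1/t,\\[2pt]
B^{N-1}(t^N-1)/(t-1)&\text{if }B>1/t.
\end{cases}
\end{equation}
Thus the two regimes distinguished in \cite{KK} are two evaluations of one sum.

\section{Stability Guarantees}\label{stab}

We begin with two results on a fixed vertex set. Both are proved in Appendix \ref{pfrest}, and
neither is needed for the main theorem. The first concerns a change of the input signal; compare
\cite{BSZ,ZBS} for bounds of this type in the Euclidean setting.

\begin{Thm}\label{signal}
With $\beta_n:=B_n(L_n^+R_n^+)^2$, all $f,h\in\ell^2(G_0)$ satisfy
\[
\|\Phi_N(f)-\Phi_N(h)\|^2\le\max_{1\le m\le N}(\beta_1\cdots\beta_m)\cdot\|f-h\|^2 .
\]
\end{Thm}

Since $\beta_1\cdots\beta_m=1+\sum_{n\le m}(\beta_n-1)\beta_1\cdots\beta_{n-1}$, the maximum is at
most the constant $1+\sum_{n\le N}\max\{\beta_n-1,0\}\beta_1\cdots\beta_{n-1}$ proved in
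\cite[Appendix C]{KK}. The second result concerns a change of the graph shift operators.

\begin{Thm}\label{operator}
Let $\Phi_N$ and $\wt\Phi_N$ share their signal spaces, module sequence and connecting operators,
with $R_n^+,L_n^+\le1$ and $B_n\le B$. Suppose that in every layer
$\|\wt\Delta_n-\Delta_n\|_F\le\delta$, and that the frame functions have Lipschitz constants with
$L_{\chi_n}^2+\sum_{\gamma\in\Gamma_n}L_{g_\gamma}^2\le D^2$. Then all $f\in\ell^2(G_0)$ satisfy
\[
\|\wt\Phi_N(f)-\Phi_N(f)\|\le\sqrt{2S_N(2)}\cdot D\cdot\delta\cdot\|f\| .
\]
\end{Thm}

When the vertex sets differ, the operators are compared as in \cite{Post,KK}:

\begin{Def}\label{close}
Let $\Delta$ and $\wt\Delta$ be normal operators on $\ell^2(G)$ and $\ell^2(\wt G)$, let
$J:\ell^2(G)\to\ell^2(\wt G)$ be linear, and let $\omega\in\C$ belong to neither spectrum. Put
$R:=(\Delta-\omega)^{-1}$ and $\wt R:=(\wt\Delta-\omega)^{-1}$. The operators are
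\textbf{$\omega$-$\delta$-close} with identification operator $J$ if
$\|\wt RJ-JR\|_{op}\le\delta$.
\end{Def}

For bounded operators one can clear the denominators in this condition. Doing so in Appendix
\ref{pffilter} gives the comparison of single filters:

\begin{Lem}\label{filter}
Let $\Delta$ and $\wt\Delta$ be $\omega$-$\delta$-close, with operator norms at most $K$. Let
$g(z)=\sum_ja_jz^j$ be holomorphic on a disk about $0$ of radius greater than $K$. Then
\begin{equation}\label{Cg}
\|g(\wt\Delta)J-Jg(\Delta)\|_{op}\le C_g\cdot\delta
\end{equation}
holds with the finite constant $C_g=(K+|\omega|)^2\sum_{j\ge1}j|a_j|K^{j-1}$.
\end{Lem}

This constant does not exceed the one given in \cite{KK}; see Remark \ref{compare}. We can now
state the main theorem, which is proved in Appendix \ref{pfmain}.

\begin{Thm}\label{main}
Let $\Phi_N$ and $\wt\Phi_N$ have a common module sequence, and let both satisfy
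$R_n^+,L_n^+\le1$ and $B_n\le B$. Let $\delta,D,k\ge0$, and assume the following in every layer.
\begin{enumerate}
\item[(i)] The operators $\Delta_n,\wt\Delta_n$ have norm at most $K$ and are
$\omega$-$\delta$-close with identification operator $J_n$. The frame functions satisfy
$C_{\chi_n}^2+\sum_{\gamma\in\Gamma_n}C_{g_\gamma}^2\le D^2$, with the constants of Lemma
\ref{filter} or any others for which (\ref{Cg}) holds.
\item[(ii)] There are $p_n,r_n\ge0$ with $p_n+r_n\le k$ such that, for all $f$ and $x$,
\[
\|\wt P_nJf-JP_nf\|\le p_n\delta\|f\|,\qquad
\|\rho_n(Jx)-J\rho_n(x)\|\le r_n\delta\|x\| .
\]
\end{enumerate}
Then, for every $t>1$ and all $f\in\ell^2(G_0)$,
\begin{equation}\label{mainbound}
\|\wt\Phi_N(Jf)-J\Phi_N(f)\|\le K_N\cdot\delta\cdot\|f\|,\qquad
K_N^2=\frac{t}{t-1}\,\big(D+k\sqrt B\big)^2\,S_N(t).
\end{equation}
In particular, the inequality holds with the following constants:
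\begin{center}
\begin{tabular}{lcl}
\toprule
$J$ commutes exactly with & $k$ & $K_N^2$\\
\midrule
connecting operators and non-linearities & $0$ & $2D^2\,S_N(2)$\\
one of the two, and with the other up to $\delta$ & $1$ & $(2D^2+4B)\,S_N(4)$\\
neither, but with both up to $\delta$ & $2$ & $(2D^2+12B)\,S_N(8)$\\
\bottomrule
\end{tabular}
\end{center}
\end{Thm}

In view of (\ref{SN}), the first row is \cite[Theorem 4.5]{KK}, and the three rows together are
the six bounds of \cite[Theorem G.1]{KK}. Those statements also assume that the signal spaces are
quasi-unitarily equivalent. That assumption ensures that $J$ loses little information, but the
inequality does not depend on it.

Other values of $t$ improve the dependence on the depth. For $B<1$, the choice $t=1/B$ gives
$K_N\le(D+k\sqrt B)/(1-B)$ for all $N$. For $B\ge1$, the choice $t=1+1/N$ gives
$\frac{t}{t-1}S_N(t)\le(e-1)N(N+1)B^{N-1}$, and hence $K_N\le2NB^{(N-1)/2}(D+k\sqrt B)$. Behaviour
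of this kind is also accessible by the methods recalled in Section \ref{intro}. Here it comes from
the same formula as the constants of \cite{KK}.

\section{Discussion}

The proof of Theorem \ref{main} consists of a Taylor expansion for one filter, a triangle
inequality for one layer, and one induction. The estimate for one layer follows the same lines as
in \cite{KK}. The savings come from carrying two independent inputs through the recursion
(\ref{rec}), and from using the bound $K$ to remove the resolvents at the outset. Only the Hilbert
space structure of the signal spaces enters, so the results also hold for the edge-level and
tensorial transforms of \cite{KK}.

As in \cite{KK}, the constant $C_g$ grows with $K$. Limits in which edge weights diverge therefore
call for other classes of filters, such as those of \cite{Koke,Koke26}. Lemma \ref{root} and
Appendix \ref{pfmain} apply unchanged to any filters for which (\ref{Cg}) is available. The
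results of \cite{KK} on energy decay and feature aggregation are separate statements and are not
treated here.

\begin{thebibliography}{99}\small
\bibitem{BSZ} R.~Balan, M.~Singh and D.~Zou. Lipschitz properties for deep convolutional networks.
arXiv:1701.05217, 2017.
\bibitem{Chew} J.~Chew, M.~Hirn, S.~Krishnaswamy, D.~Needell, M.~Perlmutter, H.~Steach,
S.~Viswanath and H.-T.~Wu. Geometric scattering on measure spaces. arXiv:2208.08561, 2022.
\bibitem{Gama2} F.~Gama, J.~Bruna and A.~Ribeiro. Stability of graph scattering transforms.
\emph{NeurIPS}, 2019. arXiv:1906.04784.
\bibitem{Gama1} F.~Gama, A.~Ribeiro and J.~Bruna. Diffusion scattering transforms on graphs.
\emph{ICLR}, 2019. arXiv:1806.08829.
\bibitem{GT} M.~Getter and S.~I.~Trapasso. The stability landscape in wave-packet scattering:
geometric rigidity and sharp Sobolev thresholds. arXiv:2607.21578, 2026.
\bibitem{Kittaneh} F.~Kittaneh. On Lipschitz functions of normal operators.
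\emph{Proc. Amer. Math. Soc.} 94, 1985.
\bibitem{Koke} C.~Koke. Limitless stability for graph convolutional networks.
arXiv:2301.11443, 2023.
\bibitem{KK} C.~Koke and G.~Kutyniok. Graph scattering beyond wavelet shackles.
\emph{NeurIPS}, 2022. arXiv:2301.11456.
\bibitem{Koke26} C.~Koke, Y.~Shen, A.~Saroha, M.~Eisenberger, B.~Rieck, M.~Bronstein and
D.~Cremers. Graph neural networks are not continuous across graph resolutions.
arXiv:2605.31315, 2026.
\bibitem{LIK} R.~Levie, E.~Isufi and G.~Kutyniok. On the transferability of spectral graph
filters. arXiv:1901.10524, 2019.
\bibitem{Mallat} S.~Mallat. Group invariant scattering. \emph{Comm. Pure Appl. Math.} 65, 2012.
\bibitem{Perlmutter} M.~Perlmutter, A.~Tong, F.~Gao, G.~Wolf and M.~Hirn. Understanding graph
neural networks with generalized geometric scattering transforms. arXiv:1911.06253, 2019.
\bibitem{Post} O.~Post. \emph{Spectral Analysis on Graph-like Spaces}. Lecture Notes in
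Mathematics 2039, Springer, 2012.
\bibitem{WB} T.~Wiatowski and H.~B\"olcskei. A mathematical theory of deep convolutional neural
networks for feature extraction. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem{Wihler} T.~P.~Wihler. On the H\"older continuity of matrix functions for normal matrices.
\emph{J. Inequal. Pure Appl. Math.} 10, 2009.
\bibitem{ZBS} D.~Zou, R.~Balan and M.~Singh. On Lipschitz bounds of general convolutional neural
networks. arXiv:1808.01415, 2018.
\bibitem{ZL} D.~Zou and G.~Lerman. Graph convolutional neural networks via scattering.
\emph{Appl. Comput. Harmon. Anal.} 49, 2020.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{root}}\label{pfroot}

\begin{proof}
We use induction on $N$. For $N=0$ the left-hand side is zero. For $N\ge1$, write
$T=(V,(U[\gamma])_\gamma)$ for the first layer, and apply the induction hypothesis to each subtree
in (\ref{rec}), with inputs $\wt U[\gamma]u$ and $U[\gamma]f$:
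\begin{align*}
&\|\wt\Phi_N(u)-J\Phi_N(f)\|^2\\
&\quad\le\|\wt Vu-JVf\|^2+\sum_\gamma\Big(M^{N-1}\|\wt U[\gamma]u-JU[\gamma]f\|^2
+c\,S_{N-1}\|U[\gamma]f\|^2\Big)\\
&\quad\le M^{N-1}\|\wt Tu-JTf\|^2+c\,S_{N-1}\|Tf\|^2\\
&\quad\le M^N\|u-Jf\|^2+c\,\big(M^{N-1}+BS_{N-1}\big)\|f\|^2 .
\end{align*}
The second step uses $M\ge1$ and the third uses (\ref{hyp}). Finally, $M^{N-1}+BS_{N-1}=S_N$.
\end{proof}

\section{Proof of Lemma \ref{filter}}\label{pffilter}

The first identity below is the second resolvent identity, written for two spaces. The estimate of
powers that follows it is standard. It is applied to graph filters in \cite{LIK}, and with an
identification operator in \cite[Section 4]{Koke}, where smallness of $\wt\Delta J-J\Delta$ is a
hypothesis.

\begin{proof}
Multiplying out shows that
\[
E:=\wt\Delta J-J\Delta=-(\wt\Delta-\omega)(\wt RJ-JR)(\Delta-\omega),
\]
so $\|E\|_{op}\le(K+|\omega|)^2\delta$. The operator
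$\wt\Delta^jJ-J\Delta^j=\sum_{i=0}^{j-1}\wt\Delta^{j-1-i}E\,\Delta^i$ has norm at most
$jK^{j-1}\|E\|_{op}$. Multiply by $a_j$ and sum over $j$. All series converge absolutely, since
$K$ is smaller than the radius of convergence.
\end{proof}

\begin{Rem}\label{compare}
In \cite[Appendix F]{KK}, $K$ is taken larger than $|\omega|$, and the constant is
$2(K+1)^2I/\pi$ with $I=\oint_{|z|=K+1}|g(z)|\,|dz|$. Cauchy's estimate gives
$|a_j|\le\frac{I}{2\pi}(K+1)^{-j-1}$, and $\sum_{j\ge1}jK^{j-1}(K+1)^{-j-1}=1$. Hence
$C_g\le(2K)^2I/(2\pi)=2K^2I/\pi$. Every $D$ admissible in \cite{KK} is therefore admissible in
Theorem \ref{main}.
\end{Rem}

\section{Proof of Theorem \ref{main}}\label{pfmain}

\begin{proof}
We verify (\ref{hyp}) for one layer, whose index we drop. Put $x:=\rho(Pf)$ and
$y:=\rho(\wt Pu)$. Then $\|x\|\le\|Pf\|\le\|f\|$, so (\ref{bessel}) gives
$\|Tf\|^2\le B\|f\|^2$. Passing from $y$ to $Jx$ by way of $\rho(\wt PJf)$ and $\rho(JPf)$, we
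obtain from (ii) that
\[
\|y-Jx\|\le\|u-Jf\|+p\delta\|f\|+r\delta\|Pf\|\le\|u-Jf\|+k\delta\|f\| .
\]
Summing the squares of (\ref{Cg}) over the frame gives $\|(\wt\A J-J\A)x\|\le D\delta\|x\|$.
Together with (\ref{bessel}) for $\wt\A$, this yields
\[
\|\wt Tu-JTf\|\le\|\wt\A(y-Jx)\|+\|(\wt\A J-J\A)x\|
\le\sqrt B\,\|u-Jf\|+\big(D+k\sqrt B\big)\delta\|f\| .
\]
By Young's inequality $(a+b)^2\le ta^2+\frac{t}{t-1}b^2$, condition (\ref{hyp}) holds with
$M=\max\{1,tB\}$ and $c=\frac{t}{t-1}(D+k\sqrt B)^2\delta^2$. Lemma \ref{root} with $u=Jf$ now
gives (\ref{mainbound}).

For the table, take $t=2,4,8$. The first row is immediate, and the other two follow from the
Cauchy--Schwarz inequality:
\begin{align*}
\tfrac43\big(D+\sqrt B\big)^2&\le\tfrac43\big(\tfrac12+\tfrac14\big)(2D^2+4B)=2D^2+4B,\\
\tfrac87\big(D+2\sqrt B\big)^2&\le\tfrac87\big(\tfrac12+\tfrac13\big)(2D^2+12B)\le2D^2+12B.
\qedhere
\end{align*}
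\end{proof}

\section{Proofs of Theorems \ref{signal} and \ref{operator}}\label{pfrest}

\begin{proof}[Proof of Theorem \ref{signal}]
Suppose that $\Phi'$ in (\ref{rec}) has squared Lipschitz constant at most $\Lambda$, where
$\Lambda=0$ if $N=1$. Then (\ref{rec}) and (\ref{bessel}) give
\[
\|\Phi_N(f)-\Phi_N(h)\|^2\le\max\{1,\Lambda\}\,\|T_1f-T_1h\|^2
\le\beta_1\max\{1,\Lambda\}\,\|f-h\|^2 .
\]
For $N\ge2$, induction allows $\Lambda=\max_{2\le m\le N}\beta_2\cdots\beta_m$, which proves the
claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{operator}]
We recall the argument of \cite{Kittaneh,Wihler} for single filters, which is also used in
\cite{KK}. In orthonormal eigenbases of the two operators,
\[
\big\langle\wt\phi_i,\big(g(\wt\Delta)-g(\Delta)\big)\phi_j\big\rangle
=\big(g(\wt\lambda_i)-g(\lambda_j)\big)\langle\wt\phi_i,\phi_j\rangle .
\]
Comparing these entries with those for $g(z)=z$ gives
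$\|g(\wt\Delta)-g(\Delta)\|_F\le L_g\|\wt\Delta-\Delta\|_F$. Since
$\|\cdot\|_{op}\le\|\cdot\|_F$, inequality (\ref{Cg}) holds with $J$ the identity and $C_g=L_g$.
Appendix \ref{pfmain} uses assumption (i) only through (\ref{Cg}) and the bound $D$, so it applies
with $k=0$ and $t=2$.
\end{proof}

\end{document}
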